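# How Much of the Hitting Probability Does the Martin Kernel Miss?

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-step Martin kernel, a ratio of two truncated Green kernels, has been proposed as a structural encoding for Graph Transformers. It stands in for the probability that a random walk reaches a node within $k$ steps. We determine how inaccurate this substitute can be on undirected graphs. Up to terms of order $1/k$, uniformly over graphs, the kernel recovers at least 77.0% of the true probability, and its additive error is at most $0.2036\ldots$. This holds for each diagonal entry, and for each column averaged over a stationary starting node. Both constants are optimal, with complete graphs as the worst case. For the averaged entries, we find the exact limiting region of possible pairs (kernel, probability). The averaging is necessary, since a single off-diagonal entry can have error arbitrarily close to 1. As a consequence, the classical factor 2 of the second moment method and of Erickson's renewal inequality drops to the sharp value $1.2984\ldots$, asymptotically for reversible chains and at all times for completely monotone laws.

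## 1 Introduction

Graph Transformers receive the structure of their input through structural encodings (SEs), many of which are built from random walks (RWs) (1; 2). The Martin Kernel Structural Encoding (MKSE) of (1) assigns to a pair of nodes the ratio $\mathbf G^{(k)}(x,y)/\mathbf G^{(k)}(y,y)$, where $\mathbf G^{(k)}$ counts expected visits up to step $k$. This ratio is interpreted as the probability of reaching $y$ from $x$ within $k$ steps.

Theorem 2 of (1) supports the interpretation with two error bounds. One is effective when $\mathbf G^{(k)}(y,y)$ is close to 1, and the other when the graph is fixed and $k\to\infty$. An encoding, however, applies the same horizons to all graphs in a dataset, so many of its entries fall between these regimes. We therefore ask: *how much of the hitting probability can the Martin kernel miss, and on which graphs does it miss the most?*

Our contributions are the following. (i) We bound the hitting probability by an explicit function of the Martin kernel alone, with no dependence on size, degrees or spectral gap. (ii) We show that this function is optimal. (iii) For bipartite graphs, the non-aperiodic case emphasized in (1), we find the best factor valid at all horizons, namely $4/3$. (iv) We deduce sharp inequalities for the range of a RW on a vertex-transitive graph and for renewal functions.

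## 2 Related Work

**Structural Encodings.** GRIT (2) uses RW probabilities as relative encodings, and (1) replaces them by Green and Martin kernels. The effect of truncation on the distinguishing power of encodings is studied in (3). Our subject is its effect on numerical accuracy.

**Hitting Probabilities and Renewal Functions.** Green kernels determine hitting probabilities up to a factor 2 in great generality. Examples are the Martin capacity theorem of Benjamini, Pemantle and Peres (4) and Erickson's inequality (5). The latter states that $t\le U(t)I(t)\le 2t$ for a renewal function $U$ and truncated mean $I$. To our knowledge, 2 was also the best constant previously available for reversible chains and for completely monotone laws. Renewal bounds of other kinds are known under monotone failure rates (6; 7). Aldous and Brown (8) approximate stationary hitting times of reversible chains by exponential variables, and Berestycki, Hermon and Teyssier (9) recently refined their error term. Those estimates are effective when relaxation is fast compared with hitting. Ours need no such separation.

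**Convexity and Interlacing.** Log-convexity of return time tails along even times in reversible chains appears in (10). Eigenvalue interlacing is used to decompose stationary hitting times in (11), following M. Brown. Our Lemma 1 is an exponentially tilted relative of Lupaş's inequality for two convex functions (12), and its proof uses the sign-change method of Karlin and Novikoff (13). The new steps are the choice of tilt in Lemma 1 and the removal of negative eigenvalues, at the cost of a bounded time shift, in Lemma 3.

## 3 Mathematical Background

### 3.1 Finite-step Green and Martin Kernels

Unless stated otherwise, a graph is finite, connected and undirected, with at least two nodes. Loops and positive edge weights are allowed, so the transition matrix $\mathbf P$ is that of an arbitrary finite irreducible reversible chain. Let $\pi$ be its stationary distribution. For the RW $(X_i)$, put $\tau_y=\min\{i\ge0:X_i=y\}$ and $\tau_y^+=\min\{i\ge1:X_i=y\}$. Following (1), define

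$$\mathbf G^{(k)}=\sum_{i=0}^k\mathbf P^i,\qquad \widetilde{\mathbf M}^{(k)}(x,y)=\frac{\mathbf G^{(k)}(x,y)}{\mathbf G^{(k)}(y,y)}.$$

The MKSE entry $\mathbf M^{(k)}(x,y)$ equals $\widetilde{\mathbf M}^{(k)}(x,y)$ for $x\ne y$, and $(\mathbf P\widetilde{\mathbf M}^{(k-1)})(y,y)$ for $x=y$.

Fix a node $y$. We compare the following two pairs:

$$\begin{aligned}
&\text{(relative SE)} & m_k&=\sum_x\pi(x)\widetilde{\mathbf M}^{(k)}(x,y), & h_k&=\sum_x\pi(x)\,\mathbb P_x[\tau_y\le k];\\
&\text{(absolute SE)} & m_k^\circ&=\mathbf M^{(k)}(y,y), & h_k^\circ&=\mathbb P_y[\tau_y^+\le k].
\end{aligned}$$

The term $x=y$ contributes $\pi(y)$ to both $m_k$ and $h_k$. The strong Markov property gives $\widetilde{\mathbf M}^{(k)}(x,y)\le\mathbb P_x[\tau_y\le k]$. Hence $h_k-m_k$ is exactly the $L^1(\pi)$ error of the off-diagonal entries in column $y$.

### 3.2 Renewal Identities

For a sequence $b=(b_j)_{j\ge0}$, we write $b(z)$ for its generating function. The corresponding capital letter denotes partial sums: $B_n=b_0+\dots+b_n$, with $B_{-1}=0$. Convolution is written $b*c$, and $0^0=1$. Put

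$$u_j=\mathbf P^j(y,y),\qquad v_j=\mathbb P_y[\tau_y^+>j],\qquad f_j=\mathbb P_y[\tau_y^+=j].$$

Decomposing at the last visit and at the first return gives

$$u(z)v(z)=\frac1{1-z},\qquad f(z)u(z)=u(z)-1.\tag{1}$$

The definitions, together with the last-visit decomposition for the stationary RW, give

$$m_k=\frac{(k+1)\pi(y)}{U_k},\qquad h_k=\pi(y)V_k,\qquad m_k^\circ=\frac{U_k-1}{U_{k-1}},\qquad h_k^\circ=F_k.\tag{2}$$

In particular, $\sum_j\pi(y)v_j=\sum_jf_j=1$. The square $\{0\le i,j\le k\}$ lies between the triangles $\{i+j\le k\}$ and $\{i+j\le2k\}$, so eq. (1) yields $k+1\le U_kV_k\le2k+1$. This is the classical estimate $m_k\le h_k\le2m_k$. Nothing in this subsection uses reversibility.

## 4 Main Results: Accuracy of MKSE

### 4.1 The Optimal Error Curve

For $a>0$, let $\psi(a)=(1+1/a)(1-e^{-a})$. Since $a^2\psi'(a)=e^{-a}(1+a+a^2)-1$, the function $\psi$ increases up to the positive root $a_*=1.7932\ldots$ of $e^a=1+a+a^2$, and then decreases to 1. Define

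$$\kappa=\psi(a_*)=1.2984\ldots,\qquad \Delta=\max_{a>0}\Big(\frac1{1+a}-e^{-a}\Big)=0.2036\ldots,$$

and, with $m_*=a_*/(1+a_*)$,

$$\Phi(m)=\begin{cases}\kappa m,&0\le m\le m_*,\\ 1-\exp\big(-\tfrac m{1-m}\big),&m_*\le m<1,\\ 1,&m\ge1.\end{cases}$$

The function $\Phi$ is continuous and nondecreasing. The shape of $\psi$ shows that $\Phi(m)/m$ is nonincreasing and that

$$\Phi\Big(\frac a{1+a}\Big)\ge1-e^{-a},\qquad \Phi(m)\le\min\{\kappa m,\ m+\Delta\}.\tag{3}$$

The following theorem is our main result. Its proof is in Appendix A.3.

**Theorem 1.** *For every graph and every node $y$, the following hold:*

1. $m_k\le h_k\le\Phi\big(\frac{k+2}{k+1}\,m_k\big)$ *for $k\ge0$;*
2. $m_k^\circ\le h_k^\circ\le\Phi\big(\frac{k+1}{k-2}\,m_k^\circ\big)$ *for $k\ge3$.*

*If $\mathbf P$ has no negative eigenvalue, as for a lazy RW, then $h_k\le\Phi(m_k)$ and $h_k^\circ\le\Phi(m_k^\circ)$ for all $k\ge1$.*

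By eq. (3), the theorem implies

$$\frac{h_k}{m_k}\le\kappa\,\frac{k+2}{k+1},\qquad h_k-m_k\le\Delta+\frac1{k+1},\tag{4}$$

and similarly $h_k^\circ/m_k^\circ\le\kappa\frac{k+1}{k-2}$ and $h_k^\circ-m_k^\circ\le\Delta+\frac3{k-2}$. The next theorem, proved in Appendix B.1, shows in what sense these bounds are best possible.

**Theorem 2.** *The following three statements hold:*

1. *As $k\to\infty$, with the graph and the node allowed to vary, the set of limit points of $(m_k,h_k)$ is exactly*
$$\{(m,h):0\le m\le1,\ m\le h\le\Phi(m)\}.$$
*Every such point is obtained from simple unweighted graphs.*
2. *On complete graphs $\mathcal K_n$ with $n\to\infty$ and $k/n\to a>0$, both $(m_k,h_k)$ and $(m_k^\circ,h_k^\circ)$ tend to $(\frac a{1+a},1-e^{-a})$. Hence $\kappa$ and $\Delta$ are optimal for both SEs.*
3. *For each even $k\ge2$, the factor $\frac{k+2}{k+1}$ in Theorem 1 cannot be decreased.*

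### 4.2 Non-aperiodic Graphs

At short horizons, negative eigenvalues can push $h_k/m_k$ above $\kappa$. For bipartite graphs we determine the largest possible ratio. The proof is in Appendix A.4.

**Theorem 3.** *On a bipartite graph, $m_k\ge\frac34h_k$ for every node and every $k\ge0$. Equality holds for a single edge at $k=2$.*

For comparison, the hexagon has $m_4/h_4=64/81\approx0.79$. A benzene ring is thus already close to the worst case.

## 5 Scope and Consequences

### 5.1 Necessity of the Hypotheses

Theorem 1 assumes an undirected graph and, off the diagonal, an averaged starting node. Appendix B.2 shows that both assumptions are needed.

**Proposition 1.** *The following two statements hold:*

1. *On strongly connected directed graphs, $h_k/m_k$ can tend to 2 as $k\to\infty$.*
2. *For every $\epsilon>0$ there are a simple undirected graph, nodes $x\ne y$ and a horizon $k$ such that $\mathbb P_x[\tau_y\le k]>1-\epsilon$ and $\mathbf M^{(k)}(x,y)<\epsilon$.*

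### 5.2 Range and Renewal Inequalities

Two consequences do not involve encodings. They are proved in Appendix B.3.

**Corollary 1.** *For the simple RW started at $y$ on a connected, locally finite, vertex-transitive graph, finite or infinite,*

$$k+1\le\mathbb E\,|\{X_0,\dots,X_k\}|\cdot\mathbf G^{(k)}(y,y)\le\kappa\,(k+2).$$

*The constant $\kappa$ is optimal.*

**Corollary 2.** *Consider a nonzero subordinator with drift $d$ whose Lévy measure $\nu$ has a completely monotone density. Let $U(t)$ be the expected time it spends in $[0,t]$, and let $I(t)=d+\int_0^t\nu((s,\infty))\,ds$. Then*

$$U(t)I(t)\le\kappa t\qquad\text{for all }t>0,$$

*and $\kappa$ is optimal. In particular, taking $d=0$ and $\nu$ a probability measure, $\kappa$ replaces 2 in Erickson's inequality for mixtures of exponential laws.*

## 6 Conclusion

On undirected graphs, the finite-step Martin kernel misses at most a fraction $1-1/\kappa+O(1/k)\approx23\%$ of the hitting probability, both on the diagonal and on average over starting nodes. Complete graphs attain this loss in the limit. Individual off-diagonal entries admit no such guarantee.

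One short-horizon question remains open. By eq. (4), the inequality $m_k\ge\frac34h_k$ extends to all graphs once $k\ge37$. We expect it to hold for every $k$, but have not proved this.

## References

1. *Unleashing Graph Transformers with Green and Martin Kernels.* Manuscript.
2. L. Ma et al. Graph inductive biases in transformers without message passing. *ICML*, 2023.
3. J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
4. I. Benjamini, R. Pemantle, Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23, 1995.
5. K. B. Erickson. The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* 185, 1973.
6. M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Ann. Probab.* 8, 1980.
7. K. Politis, M. V. Koutras. Some new bounds for the renewal function. *Probab. Engrg. Inform. Sci.* 20, 2006.
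8. D. Aldous, M. Brown. Inequalities for rare events in time-reversible Markov chains I. In *Stochastic Inequalities*, IMS, 1992.
9. N. Berestycki, J. Hermon, L. Teyssier. Stationary hitting times on vertex-transitive graphs. arXiv:2601.03864, 2026.
10. R. Lund, Y. Zhao, P. C. Kiessler. A monotonicity in reversible Markov chains. *J. Appl. Probab.* 43, 2006.
11. J. A. Fill, V. Lyzinski. Hitting times and interlacing eigenvalues: a stochastic approach using intertwinings. arXiv:1201.6441, 2012.
12. A. Lupaş. An integral inequality for convex functions. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.* 381–409, 1972.
13. S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.
14. R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.

## A Mathematical Details

### A.1 An Inequality for Log-convex Sequences

A nonnegative sequence is *log-convex* if $b_j^2\le b_{j-1}b_{j+1}$ for all $j\ge1$. Such a sequence is convex. It is either everywhere positive or zero from index 1 onward.

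Fix $n\ge0$ and weights $\omega_0,\dots,\omega_n$. We allow *uniform weights*, all equal to 1. For $n\ge2$ we also allow the weights $(1,\dots,1,\frac12)$, which are needed only for Theorem 3. Write $S(q)=\sum_{j=0}^n\omega_jq^j$ and $p=1-q$.

**Lemma 1.** *Let $b$ be log-convex and nonincreasing, with $b_0>0$. There is $q\in[0,1]$ such that, for every log-convex $c$ and $e=b*c$,*

$$B_n\sum_{j=0}^n\omega_jc_j\le S(q)\,(e_n+pE_{n-1}).\tag{5}$$

*If the weights are uniform and $\sum_jb_j=1$, the same $q$ satisfies $B_n\le1-q^{n+1}$.*

*Proof.* If $n=0$, or if $b_j=0$ for all $j\ge1$, take $q=0$. Assume from now on that $n\ge1$ and that $b$ is positive.

*Choice of $q$.* For $q\in[0,1]$ and $0\le s,j\le n$, put

$$w_s=b_s+pB_{s-1}=B_s-qB_{s-1},\qquad g_j=S(q)\,w_{n-j}-B_n\omega_j.$$

Since $\sum_jw_{n-j}c_j=e_n+pE_{n-1}$, eq. (5) says that $\sum_jg_jc_j\ge0$. The sum $\sum_jq^jw_{n-j}$ telescopes to $B_n$, so $\sum_jg_jq^j=0$ for every $q$.

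Consider $D(q)=\sum_{j=1}^njg_jq^{j-1}$, which is a polynomial in $q$. We have $D(0)=B_{n-1}-B_n<0$. At the other end,

$$D(1)=S(1)\sum_jj\,b_{n-j}-B_n\sum_jj\,\omega_j\ge0,$$

because monotonicity gives $\sum_jjb_{n-j}\ge\frac n2B_n$ and $\sum_jj\omega_j\le\frac n2S(1)$. Fix a root $q\in(0,1]$ of $D$. Then

$$\sum_jg_jq^j\ell(j)=0\quad\text{for every affine function }\ell.\tag{6}$$

*Sign pattern.* We have $w_{s+1}-w_s=b_s(b_{s+1}/b_s-q)$, and the ratios $b_{s+1}/b_s$ are nondecreasing. So $w$ is first nonincreasing and then nondecreasing, and $\{j:S(q)w_{n-j}<B_n\}$ is an interval of integers. The set $J=\{j:g_j<0\}$ is this interval, possibly without the endpoint $n$. Hence $J$ is also an interval.

If $J$ is empty, eq. (6) forces $g=0$. Otherwise, note that $c_jq^{-j}$ is log-convex, hence convex. There is therefore an affine $\ell$ with $c_jq^{-j}\le\ell(j)$ on $J$ and $c_jq^{-j}\ge\ell(j)$ off $J$: take the chord through the endpoints of $J$, or a supporting line if $|J|=1$. By eq. (6),

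$$\sum_jg_jc_j=\sum_jg_jq^j\big(c_jq^{-j}-\ell(j)\big)\ge0.$$

This proves eq. (5).

*The tail.* Suppose that the weights are uniform and $\sum_jb_j=1$. Taking $c=(1,0,0,\dots)$ shows that $g_0\ge0$, that is, $S(q)(qb_n+pB_n)\ge B_n$. Since $pS(q)=1-q^{n+1}$, this reads $b_n\ge q^nB_n/S(q)$.

Moreover, $b_n/b_{n-1}\ge q$. Otherwise $w$ would be strictly decreasing, giving $0\le g_0<g_1<\dots<g_n$, contrary to eq. (6). Log-convexity now gives $b_{n+i}\ge q^ib_n$ for all $i\ge0$. Thus $q<1$, and

$$1\ge B_n+\frac{q\,b_n}p\ge B_n\Big(1+\frac{q^{n+1}}{1-q^{n+1}}\Big)=\frac{B_n}{1-q^{n+1}}.\qquad\square$$

For $0<q<1$, put $a=(n+1)p/q$. Then

$$\frac{(n+1)p}{1+np}=\frac a{1+a},\qquad q^{n+1}=\Big(1+\frac a{n+1}\Big)^{-n-1}\ge e^{-a}.\tag{7}$$

For uniform weights, it follows that $(1+np)S(q)\le(n+1)\psi(a)\le\kappa(n+1)$. The bound $\kappa(n+1)$ extends to $q\in\{0,1\}$ by continuity. So, for $b$ and $c$ as in Lemma 1,

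$$b*c\equiv1\quad\Longrightarrow\quad B_nC_n\le\kappa(n+1).\tag{8}$$

**Lemma 2.** *Let $b$ and $c$ be log-convex and nonincreasing, with $\sum_jb_j=1$ and $c_0>0$. If $e=b*c$ is nonincreasing, then $B_n\le\Phi(E_n/C_n)$ for all $n\ge0$.*

*Proof.* Take $q$ from Lemma 1 with uniform weights. Then $q<1$ and $B_n=\theta(1-q^{n+1})$ for some $\theta\in(0,1]$. Since $e_n\le E_n/(n+1)$,

$$e_n+pE_{n-1}=qe_n+pE_n\le\frac{1+np}{n+1}E_n.$$

Substituting into eq. (5) gives $E_n/C_n\ge\theta\mu$, where $\mu=(n+1)p/(1+np)$. As $\Phi$ is nondecreasing and $\Phi(m)/m$ is nonincreasing, we get $\Phi(E_n/C_n)\ge\theta\,\Phi(\mu)$. Finally, $\Phi(\mu)\ge1-q^{n+1}$. This follows from eqs. (3) and (7) if $q>0$, and from $\Phi(1)=1$ if $q=0$. $\square$

### A.2 Removing Negative Eigenvalues

On a simple graph $u_1=0$, so $u$ is not log-convex. We extract from $u$, $v$ and $f$ log-convex factors that satisfy the same convolution identities.

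A *geometric mixture* is a sequence $\sum_ir_i\lambda_i^j$, given by a nonempty finite sum with $r_i>0$ and $\lambda_i\in[0,1]$. It is nonincreasing, and it is log-convex by the Cauchy–Schwarz inequality. A sequence $b$ is *admissible* if it is nonnegative, not identically zero, and

$$b_{j+1}=\sum_i\sigma_i\gamma_i^j\qquad(j\ge0)$$

for a finite sum with $\sigma_i>0$ and $\gamma_i\in[-1,1]$.

A nonzero real rational function with only real zeros and poles factors uniquely as

$$b(z)=b^+(z)R(z),\qquad R(1)=1,$$

where the finite zeros and poles of $b^+$ lie in $(0,\infty)$ and those of $R$ lie in $(-\infty,0]$. By uniqueness, $(bc)^+=b^+c^+$, $z^+=1$ and $(1-z)^+=1-z$. We also write $b^+$ for the sequence of Taylor coefficients of $b^+(z)$.

**Lemma 3.** *Let $b$ be admissible. Then $b^+$ is defined, and:*

1. *$b^+$ is a geometric mixture, and $\sum_jb_j^+=\sum_jb_j$;*
2. *$B_k\le B^+_{k+1}$ for $k\ge0$, and $B_k\ge B^+_{k-2}$ for $k\ge2$;*
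3. *if $b_0=0$, then $B_k\le B_k^+$ for all $k\ge0$.*

*Proof.* For a list $T=(t_1>\dots>t_L)$ of reals, put $\Pi_T(t)=\prod_j(t-t_j)^{(-1)^j}$. Its poles are the $t_j$ with $j$ odd. The residue at such a pole contains exactly $j-1$ negative factors, so

$$\Pi_T(t)=\mathbb 1_{\{L\text{ even}\}}+\sum_{j\text{ odd}}\frac{r_j}{t-t_j},\qquad r_j>0.\tag{9}$$

We may take the $\gamma_i$ distinct. The function $b(1/t)=b_0+\sum_i\sigma_i/(t-\gamma_i)$ has a zero between any two consecutive poles. If $b_0>0$, it has a further zero below its smallest pole. Counting degrees shows that there are no other zeros. Hence $b(1/t)$ is a positive multiple of some $\Pi_T(t)$, where all $t_j\le1$ and $L$ is odd exactly when $b_0=0$.

Let $t_1,\dots,t_l$ be the positive entries of $T$, and put $A(z)=\prod_{j\le l}(1-t_jz)^{(-1)^j}$. Both $A(1/t)/t$ and $\Pi_T(t)/A(1/t)$ are again products of the form $\Pi$, with the following lists:

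| | $A(1/t)/t$ | $\Pi_T(t)/A(1/t)$ |
|---|---|---|
| $l$ even | $(t_1,\dots,t_l,0)$ | $(t_{l+1},\dots,t_L)$ |
| $l$ odd | $(t_1,\dots,t_l)$ | $(0,t_{l+1},\dots,t_L)$ |

In the last cell, the first two entries cancel if $t_{l+1}=0$.

The lists in the first column have odd length. So eq. (9) shows that $A(z)$ generates a geometric mixture. The lists in the second column have nonpositive entries, and their lengths have the parity of $L$. So eq. (9) shows that $b/A$ is finite and positive at $z=1$, that $b^+$ is a positive multiple of $A$, and that

$$R(z)=\alpha_0+\sum_{i\ge1}\alpha_i\frac{(1+\xi_i)z}{1+\xi_iz}=1-\sum_{i\ge1}\alpha_i\frac{1-z}{1+\xi_iz}.\tag{10}$$

Here $\xi_i\ge0$, the numbers $\alpha_0,\alpha_1,\dots$ form a probability vector, and $\alpha_0=0$ if $b_0=0$. Letting $z\uparrow1$ in $b=b^+R$ completes statement 1.

Write $b_j^+=\sum_sr_s\lambda_s^j$, and let $d_k(\xi)$ be the coefficient of $z^k$ in $b^+(z)/(1+\xi z)$. It is a polynomial in $\xi$, and for $\xi>0$,

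$$d_k(\xi)=\sum_sr_s\frac{\lambda_s^{k+1}-(-\xi)^{k+1}}{\lambda_s+\xi}.$$

The second form in eq. (10) gives

$$B_k=B_k^+-\sum_{i\ge1}\alpha_id_k(\xi_i).\tag{11}$$

For even $k$, we have $d_k\ge0$ on $[0,\infty)$, so $B_k\le B_k^+$. For odd $k$,

$$d_k(\xi)=b_k^+-\xi d_{k-1}(\xi)=b_k^+-\sum_sr_s\frac{\xi}{\lambda_s+\xi}\,(\lambda_s^k+\xi^k).$$

In this case $d_k$ is nonincreasing on $[0,\infty)$ and at most $b_k^+$, so $B_k\ge B_{k-1}^+$. Since $B$ and $B^+$ are nondecreasing, statement 2 follows.

For statement 3, only odd $k$ remain. Now $(\alpha_i)_{i\ge1}$ is a probability vector. Use the first form in eq. (10), and then Chebyshev's inequality for oppositely ordered sequences:

$$0\le b_{k+1}=\sum_i\alpha_i(1+\xi_i)\,d_k(\xi_i)\le\Big(\sum_i\alpha_i(1+\xi_i)\Big)\Big(\sum_i\alpha_id_k(\xi_i)\Big).$$

The sum in eq. (11) is therefore nonnegative. $\square$

### A.3 Proof of Theorem 1

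The inequality $m_k\le h_k$ was shown in section 3. Also $m_k^\circ\le h_k^\circ$, because $U_k-1=\sum_{j=1}^kf_jU_{k-j}\le F_kU_{k-1}$.

*Admissibility.* By reversibility and the spectral theorem, $u_j$ is a positive combination of $j$th powers of eigenvalues of $\mathbf P$. Hence $zu(z)$ and $(u(z)-1)/z$ generate admissible sequences.

Let $\mathbf Q$ be $\mathbf P$ with the row and column of $y$ deleted. It is a self-adjoint contraction for the inner product weighted by $\pi$, and $\mathbb P_\pi[\tau_y>j]=\langle\mathbf 1,\mathbf Q^j\mathbf 1\rangle_\pi$. By eq. (2),

$$\pi(y)v_{j+1}=\langle\mathbf 1,\mathbf Q^j(\mathbf I-\mathbf Q)\mathbf 1\rangle_\pi,\qquad \pi(y)f_{j+2}=\langle\mathbf 1,\mathbf Q^j(\mathbf I-\mathbf Q)^2\mathbf 1\rangle_\pi.$$

So $v(z)$ and $f(z)/z$ also generate admissible sequences.

Since $(zu)^+=u^+$, Lemma 3 applied to $zu$ shows that $u^+$ is a geometric mixture and that

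$$U_{k-1}\le U_k^+.\tag{12}$$

*Statement 1.* By eq. (1), $u^+(z)v^+(z)=1/(1-z)$. Apply Lemma 2 with $b=\pi(y)v^+$, $c=u^+$ and $n=k+1$, so that $e\equiv\pi(y)$. Together with Lemma 3 and eq. (12), this gives

$$h_k=\pi(y)V_k\le\pi(y)V^+_{k+1}\le\Phi\Big(\frac{(k+2)\pi(y)}{U^+_{k+1}}\Big)\le\Phi\Big(\frac{(k+2)\pi(y)}{U_k}\Big)=\Phi\Big(\frac{k+2}{k+1}m_k\Big).$$

*Statement 2.* Put $b_j=f_{j+1}$ and $e_j=u_{j+1}$. By eq. (1), $e=b*u$, and hence $e^+=b^+*u^+$. The sequences $e^+$, $b^+$ and $u^+$ are geometric mixtures, and $\sum_jb_j^+=1$. Lemmas 3 and 2 give

$$h_k^\circ=B_{k-1}\le B_k^+\le\Phi(E_k^+/U_k^+).$$

For $k\ge3$, the monotonicity of $e^+$ and Lemma 3 give

$$E_k^+\le\frac{k+1}{k-2}E^+_{k-3}\le\frac{k+1}{k-2}E_{k-1}=\frac{k+1}{k-2}(U_k-1).$$

Combining this with eqs. (12) and (2) proves the statement.

*No negative eigenvalues.* In this case the list $T$ associated with $zu$ has only nonnegative entries, because its last entry is an eigenvalue of $\mathbf P$. Thus $u^+=u$, and then $v^+=v$ by eq. (1). So $u$ and $v$ are geometric mixtures, as are $(u_{j+1})$ and $(f_{j+1})=(v_j-v_{j+1})$. Apply Lemma 2 with $c=u$, first to $b=\pi(y)v$ with $n=k$, and then to $b=(f_{j+1})$ with $n=k-1$. $\square$

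### A.4 Proof of Theorem 3

By eq. (2), we must show that $U_kV_k\le\frac43(k+1)$. Returns occur only at even times. Put $b_j=u_{2j}$ and $c_j=v_{2j}=v_{2j+1}$. The spectral formulas in Appendix A.3 show that both are geometric mixtures, and eq. (1) gives $b*c\equiv1$.

If $k=2n+1$, then $U_kV_k=2B_nC_n\le\kappa(k+1)$ by eq. (8). The case $k=0$ is trivial. For $k=2$, we have $U_2V_2=(1+u_2)(3-u_2)\le4$, with equality when $u_2=1$, as for a single edge.

Let $k=2n$ with $n\ge2$, and put $N=n+\frac12$. With the weights $(1,\dots,1,\frac12)$, we have $V_k=2\sum_j\omega_jc_j$. Lemma 1 gives

$$\frac{U_kV_k}{k+1}\le\frac{(1+np)S(q)}N.$$

By continuity, it suffices to bound the right side for $q=e^{-a/N}$ with $a>0$. We have $pS(q)=1-\frac12(q^n+q^{n+1})\le1-e^{-a}$ and $\frac1p=\frac12+\frac12\coth\frac a{2N}$. Since $s\coth s$ is increasing and $2N\ge5$,

$$\frac{(1+np)S(q)}N\le\Big(1+\frac1{2N}\coth\frac a{2N}\Big)(1-e^{-a})\le\Big(1+\frac15\coth\frac a5\Big)(1-e^{-a}).$$

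Call the last expression $W(a)$. The inequality $s\coth s\le1+s^2/3$ gives $W(a)\le\psi(a)+a/75$. There are three ranges.

- For $a\le2.5$, $W(a)<1.2985+0.0334<\frac43$.
- For $2.5\le a\le3.5$, $W(a)\le\psi(2.5)+\frac{3.5}{75}<1.2851+0.0467<\frac43$.
- For $a\ge3.5$, $W(a)<1+\frac15\coth0.7<\frac43$, because $e^{1.4}>4$. $\square$

## B Optimality and Applications

### B.1 Proof of Theorem 2

*Statement 2.* On $\mathcal K_n$, each step from a node other than $y$ enters $y$ with probability $1/(n-1)$. Hence $h_k$ and $h_k^\circ$ tend to $1-e^{-a}$. Also $u_j=(1+o(1))/n$ uniformly in $j\ge2$, so $U_k$ and $U_{k-1}$ tend to $1+a$. Now use eq. (2).

*Statement 1.* Theorem 1 and the continuity of $\Phi$ show that all limit points lie in the stated region.

For the converse, fix $a>0$ and $\theta\in(0,1]$. Take $y\in\mathcal K_n$, and join $\mathcal K_n$ to a clique on $1+\lceil n\sqrt{1/\theta-1}\rceil$ nodes by a single edge not incident to $y$. Let $k=\lfloor an\rfloor$. Then $\pi(\mathcal K_n)\to\theta$ and $n\pi(y)\to\theta$.

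Started from $y$ or from $\pi$, the RW crosses the joining edge within $k$ steps with probability $O(k/n^2)=o(1)$. Until then, it can be coupled with the RW on its starting clique, so $h_k\to\theta(1-e^{-a})$. Every neighbor of $y$ steps to $y$ with probability $1/n$ or $1/(n-1)$. Hence again $u_j=(1+o(1))/n$ uniformly for $2\le j\le k$, and $m_k\to\theta a/(1+a)$.

Now let $0<m<h\le\Phi(m)$. Choose $a\ge a_*$ with $\psi(a)=h/m$, and put $\theta=m(1+a)/a$. If $\theta>1$, then $m/(1-m)>a$. This would give $\Phi(m)/m=\psi(m/(1-m))<h/m$, a contradiction. So $\theta\le1$, and the construction yields the limit $(m,h)$. Such points are dense in the region, and the set of limit points is closed.

*Statement 3.* For a single edge and even $k\ge2$, we have $h_k=1$ and $m_k=\frac{k+1}{k+2}$. The claim follows because $\Phi(m)<1$ for $m<1$. $\square$

### B.2 Proof of Proposition 1

On the directed $n$-cycle with $k=n$, we have $h_k=1$ and $U_k=2$, so $m_k=(n+1)/(2n)$. This proves statement 1.

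For statement 2, take the complete binary tree of depth $D$ with root $x$, and join all its leaves to a new node $y$. Between the root and the leaves, the depth of the RW has drift $1/3$. From a leaf, the expected time to reach $y$ is at most 5. Hence $\tau_y/D\to3$ in probability under $\mathbb P_x$ as $D\to\infty$.

Put $k=\lceil(3+\epsilon/3)D\rceil$. Then $\mathbb P_x[\tau_y\le k]\to1$, and

$$\mathbf G^{(k)}(x,y)\le\mathbb E_x(k+1-\tau_y)_+=(\epsilon/3+o(1))D.$$

Counting edges gives $\pi(y)>1/6$. Since $m_k\le1$, eq. (2) gives $\mathbf G^{(k)}(y,y)\ge(k+1)\pi(y)\ge D/2$. Thus $\mathbf M^{(k)}(x,y)\le2\epsilon/3+o(1)$. $\square$

### B.3 Proofs of the Corollaries

*Proof of Corollary 1.* Count each visited node at its last visit up to time $k$. By transitivity, the expected range is $V_k$. Eqs. (2) and (4) give $k+1\le U_kV_k\le\kappa(k+2)$ on every finite graph. For an infinite graph, apply this to the ball of radius $k+1$ around $y$, which has the same $U_k$ and $V_k$. Optimality follows from statement 2 of Theorem 2. $\square$

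*Proof of Corollary 2.* Let $\varphi$ be the Laplace exponent, which is a complete Bernstein function. The Laplace–Stieltjes transforms of $U$ and $I$ are $1/\varphi(s)$ and $\varphi(s)/s$. By (14, Theorems 6.2 and 7.3), each has the form

$$\alpha+\int_{[0,\infty)}\frac{\mu(dr)}{s+r},\qquad\alpha\ge0,\quad\mu\ge0,\quad\int\frac{\mu(dr)}{1+r}<\infty.$$

The function with this transform is $\alpha+\int\frac{1-e^{-tr}}r\,\mu(dr)$. Here and below, integrands are extended to $r=0$ by continuity.

Put $\delta=t/(n+1)$ and substitute $s=(1-z)/\delta$. The coefficient of $z^j$ in the transform becomes

$$\alpha\mathbb 1_{\{j=0\}}+\int\delta(1+\delta r)^{-j-1}\mu(dr).$$

This sequence is log-convex and nonincreasing, with positive first term. Its sum over $j\le n$ is

$$\alpha+\int\frac{1-(1+\delta r)^{-n-1}}r\,\mu(dr).$$

By monotone convergence, the two resulting sums tend to $U(t)$ and $I(t)$ as $n\to\infty$. The two generating functions have product $1/s=\delta/(1-z)$. So eq. (8) bounds the product of the sums by $\kappa(n+1)\delta=\kappa t$, which proves the inequality.

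For $d=0$ and $\nu(ds)=e^{-s}ds$, we have $U(t)=1+t$ and $I(t)=1-e^{-t}$. Equality then holds at $t=a_*$. $\square$
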